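\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\st}{\le_{\rm st}}
\newcommand{\vb}{\vspace{3mm}}

\title[Sharp bounds for the quasi-stationary workload]{Sharp lower bounds for the quasi-stationary workload\\ under light-tailed L\'evy input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine by how much a long busy period must raise the workload of a L\'evy-driven storage system. The input may jump in both directions. We assume that it is non-lattice and that its Laplace exponent attains a negative minimum at a positive interior point of its domain. Let $M$ be the stationary workload, and let $R$ have the limit law of the workload at time $t$, given that the system has been busy throughout $[0,t]$. We bound $R$ from below, in the stochastic order, by an explicit law that depends only on the law of $M$. The bound is attained exactly when the input has no negative jumps. We deduce that $\EE R\ge4\,\EE M$ and $\EE R^2\ge12\,\EE M^2$, with equality only for Brownian input. From the third moment on Brownian input is not extremal, and the best constant for the $n$-th moment is asymptotic to $e\sqrt{2\pi}\,n^{3/2}$. Examples show that the law of $M$ gives no general upper bound on $\EE R$, and that the workload at time $0$ need not be raised by any fixed factor.
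\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $X$ be a L\'evy process with $X(0)=0$ that drifts to $-\infty$, and let
\[Q(t):=X(t)+\max\Big\{Q(0),-\inf_{s\le t}X(s)\Big\}\]
be the workload of the storage system that it drives. The stationary distribution $\pi$ of $Q$ is the law of $M:=\sup_{t\ge0}X(t)$. We write $\PP_\pi$ when $Q(0)$ has this law and is independent of $X$. With $T:=\inf\{t\ge0:Q(t)=0\}$, our subject is the {\it quasi-stationary workload} $R$, whose law is the weak limit
\[\PP(R\in\cdot\,)=\lim_{t\to\infty}\PP_\pi(Q(t)\in\cdot\mid T>t).\]
The corresponding limit of $Q(0)$ is denoted by $L$.

Mandjes, Palmowski and Rolski \cite{MPR} computed these laws for spectrally one-sided input. They remarked that the results tend to be stochastically larger than $\pi$. In their Brownian example, conditioning moves the mean from $\frac12$ to $2$. We ask how far this observation can be strengthened. Given $\pi$, how small can $R$ be? And is the factor $4$ particular to Brownian motion?

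\vb

Earlier work has mostly concerned the existence and the form of quasi-stationary laws. E.\,K.~Kyprianou \cite{EK} treated the M/G/1 queue, Iglehart \cite{Ig} random walks, and Mart\'inez and San Mart\'in \cite{MSM} Brownian motion. A.\,E.~Kyprianou and Palmowski \cite{KP} found the limit from a fixed initial level for light-tailed input with two-sided jumps; see also Groisman and Jonckheere \cite{GJ}. Palmowski and Vlasiou \cite{PV} studied the speed of convergence in the setting of \cite{MPR}. As for comparisons, Yamato \cite{Ya} ordered the different quasi-stationary laws of one spectrally positive process. Harrison \cite{Ha} compared the stationary laws of different dams, and found an extremal property of Brownian motion in that context.

We know of no earlier sharp comparison between $R$ and $M$. The formula of \cite{KP} can be rewritten to show that $R$ dominates the sum of $M$ and an independent exponential variable, which gives $\EE R\ge2\,\EE M$ (Remark \ref{r:two}).

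\vb

We have two main results. Both hold for non-lattice input whose Laplace exponent attains a negative minimum at a point $\theta>0$ in the interior of its domain. The first (Theorem \ref{t:order}) says that the two formulas of \cite{MPR} for the law of $R$ are the extremes of the two-sided problem:
\[R_\pi\st R\st{\rm Erlang}(2,\theta),\]
where
\begin{equation}\label{Rpi}
\EE e^{-\beta R_\pi}=\frac{\EE e^{-\beta M}}{\EE e^{-\beta M}+c_\pi\beta},\qquad c_\pi:=\min_{z>0}\frac{\EE e^{zM}}{z}.
\end{equation}
The left inequality is an equality precisely for spectrally positive input, and the right one precisely for spectrally negative input. The upper bound follows quickly from the formula of \cite{KP}; the substance of the theorem is the lower bound.

The second result (Theorem \ref{t:mom}) concerns the largest constant $K_n$ such that $\EE R^n\ge K_n\,\EE M^n$ for all these inputs. We prove that
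\[K_1=4,\qquad K_2=12,\qquad K_n\sim e\sqrt{2\pi}\,n^{3/2}\quad(n\to\infty).\]
(Under a square root, $\pi$ always denotes the number.) Thus a long busy period at least quadruples the mean workload. Only Brownian input attains $K_1$ or $K_2$, and an input that nearly attains $K_1$ is close to a Brownian motion after scaling. For $n\ge3$, however, $K_n$ lies strictly below the Brownian value $2^n(n+1)$. For large $n$ the asymptotically extremal systems that we construct are M/G/1 queues in light traffic.

\vb

Section \ref{prel} states our assumptions and the results that we quote. In Section \ref{lc} we derive a level-crossing formula for $R$. Section \ref{bounds} turns it into a delay differential inequality, from which the bounds follow. Section \ref{ex} contains the examples that establish sharpness and show the limits of such comparisons.

\section{Preliminaries}\label{prel}

\subsection{L\'evy processes}
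The facts in this subsection can be found in \cite[Ch.~6]{Ky} and \cite[Ch.~9]{Sa}. Write $\psi(z):=\log\EE e^{zX(1)}$, and let $\overline X$ and $\underline X$ be the running supremum and infimum. The following is assumed throughout.

\vb
\noindent{\bf [A1]}\: There is a $\theta>0$ such that $\psi$ is finite near $\theta$, $\psi'(\theta)=0$, and $\gamma:=-\psi(\theta)>0$.

\noindent{\bf [A2]}\: $X(1)$ is non-lattice, that is, $|\EE e^{\ii\xi X(1)}|<1$ for all real $\xi\ne0$.
\vb

Condition [A1] is the two-sided form of conditions [SP1] and [SN1] of \cite{MPR}. It implies that $X$ drifts to $-\infty$ and that $\PP(X(s)>0)>0$ for $s>0$. Lundberg's inequality gives $\PP(M>x)\le e^{-zx}$ whenever $z>0$ and $\psi(z)\le0$. Hence $m(z):=\EE e^{zM}$ is finite in a neighborhood of $\theta$.

\vb
{\it Change of measure.} We define $\PP^\theta$ by the density process $e^{\theta X(t)+\gamma t}$. Under $\PP^\theta$, $X$ is a non-lattice L\'evy process, and $X(1)$ has mean zero and variance $\sigma^2:=\psi''(\theta)\in(0,\infty)$.

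\vb
{\it Ladder heights.} The ascending ladder height process is killed, and we normalize its killing rate to be $1$. The descending one is not killed. Their drifts $d_\pm$ and L\'evy measures $\Pi_\pm$ define
\[f(z):=d_+z+\int_0^\infty(e^{zx}-1)\,\Pi_+(\dd x),\qquad \phi(z):=d_-z+\int_0^\infty(1-e^{-zx})\,\Pi_-(\dd x).\]
For real $z$, $m(z)$ is finite if and only if $f(z)<1$, and then $m(z)=1/(1-f(z))$. With the appropriate normalization of $\phi$, the Wiener--Hopf factorization reads
\begin{equation}\label{WH}
-\psi(z)=(1-f(z))\,\phi(z).
\end{equation}
It holds on the imaginary axis, and by analytic continuation for $0\le\Re z<\theta+\varepsilon$, for some $\varepsilon>0$. We have $\Pi_+=0$ if and only if $X$ has no positive jumps, and $\Pi_-=0$ if and only if $X$ has no negative jumps. We also use the representation
\begin{equation}\label{A}
\frac{\phi(z)}z=\int_{[0,\infty)}e^{-zy}A(\dd y),\qquad A(\dd y):=d_-\delta_0(\dd y)+\Pi_-(y,\infty)\,\dd y.
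\end{equation}
Evaluating (\ref{WH}) and its logarithmic derivative at $\theta$, and using the concavity of $\phi$, we get
\begin{equation}\label{crit}
c:=\frac{m(\theta)}\theta=\frac{\phi(\theta)}{\gamma\theta},\qquad \frac{m'(\theta)}{m(\theta)}=\frac{\phi'(\theta)}{\phi(\theta)}\le\frac1\theta.
\end{equation}

\vb
{\it Time of the supremum.} For $G:=\inf\{t:\overline X(t)=M\}$ and $q,\beta\ge0$, Fristedt's formula gives
\begin{equation}\label{Fr}
\EE e^{-qG-\beta M}=\exp\left(\int_0^\infty\EE\big[e^{-qs-\beta X(s)}-1;\,X(s)>0\big]\frac{\dd s}s\right).
\end{equation}
Under $\PP^\theta$ the process oscillates, so its ascending ladder height process $H$ is not killed. The Laplace exponent $\kappa$ of $H$ satisfies
\begin{equation}\label{Fr2}
\frac{\kappa(\theta)}{\kappa(\theta+\beta)}=\exp\left(\int_0^\infty\EE^\theta\big[e^{-(\theta+\beta)X(s)}-e^{-\theta X(s)};\,X(s)>0\big]\frac{\dd s}s\right).
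\end{equation}

\subsection{Asymptotic results}
By Stone's local limit theorem \cite{St}, for each $\delta>0$,
\[\sqrt{2\pi\sigma^2k}\;\PP^\theta\big(X(k)\in(x,x+\delta]\big)=\delta e^{-x^2/(2\sigma^2k)}+o(1)\]
as the integer $k$ tends to infinity, uniformly in $x$. Summing over intervals, and conditioning on the tight increment $X(s)-X(\lfloor s\rfloor)$, we obtain for every $\eta>0$
\begin{equation}\label{llt}
\EE^\theta\big[e^{-\eta X(s)};\,X(s)>0\big]\sim\frac1{\eta\sqrt{2\pi\sigma^2s}},\qquad s\to\infty.
\end{equation}
We also need a special case of the theorem on convolution equivalent L\'evy measures.

\begin{proposition}[\cite{Pa,Wa}]\label{p:tail}
Let $Y\ge0$ be infinitely divisible with L\'evy measure $\nu$. If $\nu(t,\infty)\sim Ct^{-3/2}e^{-\gamma t}$ for some $C>0$, then $\EE e^{\gamma Y}<\infty$ and $\PP(Y>t)\sim\EE e^{\gamma Y}\,\nu(t,\infty)$ as $t\to\infty$.
\end{proposition}

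\section{Level-crossing formula}\label{lc}

We first write $R$ as a sum of independent variables. The law below is the one found in \cite{KP} for a fixed initial level, and in \cite{MPR} for one-sided input. We include a derivation that covers two-sided input started in stationarity. Its use of infinitely divisible tails follows the approach to first passage times in \cite{DS}.

Let $M$, $e_\theta$ and $D$ be independent. Here $e_\theta$ is exponential with rate $\theta$, and $D$ is compound Poisson with L\'evy measure
\[\Lambda(\dd x):=\int_0^\infty\frac{e^{\gamma s}-1}s\,\PP(X(s)\in\dd x)\,\dd s,\qquad x>0.\]
This measure is not zero. Since $e^{\gamma s}\PP(X(s)\in\dd x)=e^{-\theta x}\PP^\theta(X(s)\in\dd x)$, relation (\ref{llt}) shows that $\int e^{zx}\Lambda(\dd x)<\infty$ for $z<\theta$. Put $Z:=e_\theta+D$.

\begin{proposition}\label{p:dec}
Under {\rm [A1--A2]}, $\PP_\pi(Q(t)\in\cdot\mid T>t)$ converges weakly to the law of $R=M+Z$. If $Q(0)$ has the law of $R$, then
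\begin{equation}\label{qsd}
\PP(Q(s)\in\cdot\,,\,T>s)=e^{-\gamma s}\,\PP(R\in\cdot\,),\qquad s\ge0.
\end{equation}
\end{proposition}

\begin{proof}
By quasi-left-continuity, $\{T>t\}=\{Q(0)+\underline X(t)>0\}$ almost surely. On this event $Q(t)=Q(0)+X(t)$. By time reversal, the pair $(X(t)-\underline X(t),\,Q(0)+X(t))$ has under $\PP_\pi$ the law of $(\overline X(t),\,\sup_{s\ge t}X(s))$. Therefore, for $\beta\ge0$,
\[\EE_\pi\big[e^{-\beta Q(t)};T>t\big]=\EE\big[e^{-\beta M};G>t\big].\]
By (\ref{Fr}), $G$ is infinitely divisible under the probability measure $e^{-\beta M}\dd\PP/\EE e^{-\beta M}$. Its L\'evy density is
\[\frac1s\,\EE\big[e^{-\beta X(s)};X(s)>0\big]\sim\frac{s^{-3/2}e^{-\gamma s}}{(\theta+\beta)\sqrt{2\pi\sigma^2}},\]
where we used (\ref{llt}). Proposition \ref{p:tail} yields
\begin{equation}\label{asy}
\EE_\pi\big[e^{-\beta Q(t)};T>t\big]\sim\frac{\EE e^{\gamma G-\beta M}}{\gamma(\theta+\beta)\sqrt{2\pi\sigma^2}}\;t^{-3/2}e^{-\gamma t}.
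\end{equation}
Formula (\ref{Fr}) extends to $q=-\gamma$, because the integral converges there. Dividing (\ref{asy}) by its value at $\beta=0$, we find that the conditional transform tends to
\begin{equation}\label{RLT}
\frac\theta{\theta+\beta}\exp\left(\int_0^\infty e^{\gamma s}\,\EE\big[e^{-\beta X(s)}-1;X(s)>0\big]\frac{\dd s}s\right)=\EE e^{-\beta e_\theta}\,\EE e^{-\beta(M+D)}.
\end{equation}

For (\ref{qsd}), note that $u(x):=\PP(Q(s)>y,T>s\mid Q(0)=x)$ is bounded and monotone, and that $R$ has a density. Hence $\EE u(R)$ is the limit of
\[\EE_\pi[u(Q(t))\mid T>t]=\frac{\PP_\pi(Q(t+s)>y,\,T>t+s)}{\PP_\pi(T>t)}.\]
By (\ref{asy}) and the first part, this limit is $e^{-\gamma s}\PP(R>y)$.
\end{proof}

\begin{remark}\label{r:two}
Lundberg's inequality gives $\EE M\le1/\theta$. Discarding $D$ therefore shows that $\EE R\ge2\,\EE M$. To do better we must control $D$, whose law depends on all the marginals of $X$. The next theorem allows us to do this indirectly.\hfill$\diamondsuit$
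\end{remark}

The variable $Z$ has the density $g(x):=\theta e^{-\theta x}\,\EE[e^{\theta D};D\le x]$, which vanishes for $x<0$. Clearly
\begin{equation}\label{mono}
g(x+y)\ge e^{-\theta y}g(x),\qquad y\ge0.
\end{equation}
Start the system at $Q(0)=R$, independent of $X$, and let $O:=-(R+X(T))\ge0$ be the undershoot at the end of the busy period.

\begin{theorem}\label{t:lc}
Under {\rm [A1--A2]}, for almost every $x\in\mathbb R$,
\begin{equation}\label{lcf}
\gamma\,\PP(-O<x<R)=\int_{[0,\infty)}g(x+y)\,A(\dd y).
\end{equation}
\end{theorem}

\begin{proof}
We use a martingale argument of the kind applied to vacation models in \cite{KW}. Fix $0<z<\theta$, so that $r(z):=\EE e^{zR}=m(z)\EE e^{zZ}$ is finite. Stop the martingale
\[e^{z(R+X(t))}-\psi(z)\int_0^te^{z(R+X(s))}\,\dd s\]
at $t\wedge T$. By (\ref{qsd}),
\[e^{-\gamma t}r(z)+\EE[e^{-zO};T\le t]=r(z)+\psi(z)r(z)\frac{1-e^{-\gamma t}}\gamma.\]
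Let $t\to\infty$ and insert (\ref{WH}). The factor $m(z)$ cancels, and we are left with
\[\gamma\,\frac{\EE e^{zR}-\EE e^{-zO}}z=\frac{\phi(z)}z\,\EE e^{zZ}.\]
By Fubini's theorem and (\ref{A}), these are the integrals of the two sides of (\ref{lcf}) against $e^{zx}\dd x$. They are finite and equal for all $z\in(0,\theta)$. Uniqueness of the two-sided Laplace transform gives the claim.
\end{proof}

\section{Bounds on the quasi-stationary distribution}\label{bounds}

\subsection{Stochastic order}
The function $z\mapsto m(z)/z$ is lower semicontinuous on $(0,\infty)$, is strictly log-convex where finite, and tends to infinity at both ends. So the minimum $c_\pi$ in (\ref{Rpi}) is attained at a unique point $\theta_\pi$. By (\ref{crit}) the derivative of this function at $\theta$ is nonpositive, whence
\begin{equation}\label{cmp}
\theta\le\theta_\pi,\qquad c\ge c_\pi.
\end{equation}
If $X$ has no negative jumps, then $\phi$ is linear and both are equalities. We write $U\st V$ if $\PP(U>x)\le\PP(V>x)$ for all $x$.

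\begin{theorem}\label{t:order}
Under {\rm [A1--A2]}, formula {\rm(\ref{Rpi})} defines a probability law on $(0,\infty)$, and
\[R_\pi\st R\st e_\theta+e_\theta',\]
where $e'_\theta$ is an independent copy of $e_\theta$. The first relation is an equality in law if and only if $X$ has no negative jumps. The second is an equality in law if and only if $X$ has no positive jumps.
\end{theorem}

\begin{corollary}\label{c:mean}
Under {\rm [A1--A2]},
\[c_\pi\le\EE R\le\frac2\theta,\qquad \EE R^2\ge2c_\pi(c_\pi-\EE M).\]
Both lower bounds are strict if $X$ has negative jumps.
\end{corollary}

The corollary follows from the theorem by expanding (\ref{Rpi}) at $\beta=0$. The theorem rests on the following lemma, in which the descending ladder process no longer appears. Let $h(x):=g(x)/\PP(Z>x)$ be the hazard rate of $Z$.

\begin{lemma}\label{l:haz}
We have $h\le\theta$ and, for almost every $x>0$,
\begin{equation}\label{delay}
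c\,g(x)\le\PP(R>x),\qquad\text{that is,}\qquad c\,h(x)\le\EE\exp\left(\int_{(x-M)^+}^xh(u)\,\dd u\right).
\end{equation}
If $X$ has no negative jumps, then {\rm(\ref{delay})} holds with equality. Otherwise $\EE R>c$.
\end{lemma}

\begin{proof}
Integrating (\ref{mono}) over $y$ gives $h\le\theta$. For $x>0$ the left side of (\ref{lcf}) is $\gamma\PP(R>x)$. By (\ref{mono}), (\ref{A}) and (\ref{crit}), the right side is at least $g(x)\phi(\theta)/\theta=\gamma c\,g(x)$. Equality holds if $A$ is concentrated at $0$, that is, if there are no negative jumps. The second form of (\ref{delay}) follows from $R=M+Z$ on dividing by $\PP(Z>x)=\exp(-\int_0^xh)$.

If there are negative jumps, then $A(0,\infty)>0$. Since $\PP(D>0)>0$, we have $\PP(Z>y)>e^{-\theta y}$ for all $y>0$. Integrating (\ref{lcf}) over $x>0$ gives
\[\gamma\,\EE R=\int\PP(Z>y)\,A(\dd y)>\int e^{-\theta y}A(\dd y)=\gamma c.\qedhere\]
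\end{proof}

Inequality (\ref{delay}) is a delay differential inequality for $\PP(Z>x)$. Its second form is monotone in $h$, and this permits a comparison argument. The device is known as the generalized characteristic equation in the oscillation theory of delay equations \cite{GL}.

\begin{proof}[Proof of Theorem \ref{t:order}]
$\bullet$\: {\it Lower bound.} For measurable $k:[0,\infty)\to[0,\theta_\pi]$ define
\[\Gamma k(x):=\frac1{c_\pi}\,\EE\exp\left(\int_{(x-M)^+}^xk(u)\,\dd u\right).\]
The map $\Gamma$ preserves order, and $1/c_\pi\le\Gamma k\le m(\theta_\pi)/c_\pi=\theta_\pi$. By Lemma \ref{l:haz} and (\ref{cmp}), we have $h\le\theta_\pi$, and $h\le\Gamma h$ almost everywhere. Hence the iterates $\Gamma^jh$, $j\ge1$, increase to a function $h_\pi$ with values in $[1/c_\pi,\theta_\pi]$. By monotone convergence, $\Gamma h_\pi=h_\pi$.

Let $Z_\pi$ be independent of $M$ and have hazard rate $h_\pi$. Since $h\le h_\pi$ almost everywhere, $Z_\pi\st Z$. Therefore
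\[R_\pi:=M+Z_\pi\st M+Z=R.\]
The equation $\Gamma h_\pi=h_\pi$ says that $Z_\pi$ has the density $\PP(R_\pi>x)/c_\pi$. Taking transforms,
\[c_\pi\beta\,\EE e^{-\beta Z_\pi}=1-\EE e^{-\beta M}\,\EE e^{-\beta Z_\pi},\]
which is (\ref{Rpi}). In particular $\EE R_\pi=c_\pi$.

Without negative jumps we have $c=c_\pi$ and $h=\Gamma h$ almost everywhere, so $R$ and $R_\pi$ have the same law. With negative jumps, $\EE R>c\ge\EE R_\pi$.

\vb
$\bullet$\: {\it Upper bound.} Comparing (\ref{Fr2}) and (\ref{RLT}), we see that $M+D$ has the transform $\kappa(\theta)/\kappa(\theta+\beta)$. Its law is therefore $\kappa(\theta)e^{-\theta x}$ times the potential measure of $H$. With $\tau_x:=\inf\{u:H(u)>x\}$, the strong Markov property gives
\[\PP(M+D>x)=\kappa(\theta)\,\EE^\theta\int_{\tau_x}^\infty e^{-\theta H(u)}\,\dd u=\EE^\theta e^{-\theta H(\tau_x)}\le e^{-\theta x}.\]
Adding $e_\theta$ proves the bound. Equality in law holds if and only if the means agree, that is, if and only if $\kappa'(\theta)/\kappa(\theta)=1/\theta$. This means that $H$ is a pure drift, or equivalently that $X$ has no positive jumps.
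\end{proof}

\begin{remark}
If $X$ is spectrally positive, then $\EE e^{-\beta M}=|\EE X(1)|\beta/\psi(-\beta)$ and $c_\pi=|\EE X(1)|/\gamma$. So (\ref{Rpi}) becomes $\gamma/(\gamma+\psi(-\beta))$, the transform found in \cite{MPR}. The theorem also applies when no spectrally positive input has the stationary law $\pi$; the bound is then not attained. The stationary laws of spectrally positive inputs are described in \cite{Ke}.\hfill$\diamondsuit$
\end{remark}

\subsection{Moments}
For integers $n\ge1$ let
\[K_n:=\inf\left\{\frac{\EE R^n}{\EE M^n}:\ X\text{ satisfies [A1--A2]}\right\}.\]
The ratio is invariant under scaling of space and time. A Brownian motion with negative drift can be scaled so that $\psi(z)=z^2-z$. Then $M$ is exponential with rate $1$ and $R$ is Erlang$(2,\frac12)$, so the ratio equals $2^n(n+1)$.

\begin{theorem}\label{t:mom}
{\rm(i)} $K_1=4$ and $K_2=12$. Each of these infima is attained exactly by the Brownian motions with negative drift.

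{\rm(ii)} $K_n<2^n(n+1)$ for every $n\ge3$.

{\rm(iii)} $K_n\sim e\sqrt{2\pi}\,n^{3/2}$ as $n\to\infty$.
\end{theorem}

Part (ii) and the upper bound in (iii) are proved in Examples \ref{e:mm1} and \ref{e:light}. The value of $K_n$ for a fixed $n\ge3$ remains open.

\begin{proof}[Proof of {\rm(i)}]
Scale space so that $\EE M=f'(0)=1$, and put $b:=f''(0)$. Then $\EE M^2=2+b$. If $b=0$, then $X$ has no positive jumps, $f(z)=z$ and $c_\pi=4$. Corollary \ref{c:mean} gives $\EE R\ge4$ and $\EE R^2\ge24$, strictly unless $X$ has no jumps at all.

It remains to prove strict inequalities when $b>0$. The function $f'$ is the moment generating function of the probability measure $d_+\delta_0(\dd x)+x\Pi_+(\dd x)$, which has mean $b$. Jensen's inequality gives $f'(z)\ge e^{bz}$. Hence
\[\frac1{c_\pi}=\max_{z>0}z(1-f(z))\le\max_{z>0}z\left(1-\frac{e^{bz}-1}b\right)=:\frac1{c_0}.\]
Let $z_0$ be the maximizer on the right, and put $t:=bz_0>0$. The first-order condition gives
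\[\frac1{z_0}=e^t+\frac{e^t-1}t,\qquad\frac1{c_0}=z_0^2e^t.\]
Write $\sqrt{c_0}=2+v$. Since $te^{t/2}\le e^t-1$, we have
\[2+v=\frac{e^{-t/2}}{z_0}\ge e^{t/2}+1.\]
Thus $v>0$, and $\EE R\ge c_\pi\ge c_0>4$. The same two inequalities give
\[b=\frac t{z_0}=te^{t/2}(2+v)\le(e^t-1)(2+v)\le v(2+v)^2.\]
Consequently
\[c_0(c_0-1)-6b\ge(2+v)^2(3-2v+v^2)=12+v(4-v+2v^2+v^3)>12.\]
By Corollary \ref{c:mean}, $\EE R^2\ge2c_0(c_0-1)>12(2+b)=12\,\EE M^2$.
\end{proof}

\begin{proof}[Proof of the lower bound in {\rm(iii)}]
This time scale space so that $\theta=1$. By (\ref{crit}) and Lemma \ref{l:haz},
\begin{equation}\label{three}
\EE e^M=c,\qquad\EE[Me^M]\le c,\qquad c\,h(x)\le\EE e^{M\wedge x}\quad\text{a.e.}
\end{equation}
Fix $0<\varepsilon<\frac13$. The error terms below depend on $n$ and $\varepsilon$, but not on $X$. Put
\[a:=c^{-1}\,\EE\big[e^M;M>(1-\varepsilon)n\big],\qquad q:=(1-\varepsilon)e^\varepsilon<1.\]
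The function $x^ne^{-x}$ is at most $(n/e)^n$ on $[0,\infty)$, and at most $q^n(n/e)^n$ on $[0,(1-\varepsilon)n]$. Hence
\begin{equation}\label{Mup}
\EE M^n\le c\,(n/e)^n(a+q^n).
\end{equation}

We now show that a large $a$ forces a large moment of $R$. By (\ref{three}), $h(x)\le1-a(1-e^{-\varepsilon n})$ for almost every $x\le(1-2\varepsilon)n$. As $h\le1$ everywhere, for large $n$ we obtain
\[\PP(Z>y)\ge e^{-y+(1-3\varepsilon)na},\qquad y\ge(1-2\varepsilon)n.\]
For $x\ge(1-\varepsilon)n$ it follows, using (\ref{three}) and Markov's inequality, that
\[\PP(R>x)\ge e^{-x+(1-3\varepsilon)na}\,\EE[e^M;M\le\varepsilon n]\ge c\Big(1-\frac1{\varepsilon n}\Big)e^{-x+(1-3\varepsilon)na}.\]
By the law of large numbers, $\int_{(1-\varepsilon)n}^\infty nx^{n-1}e^{-x}\dd x\sim n!$. Therefore
\[\EE R^n\ge(1-o(1))\,c\,n!\,e^{(1-3\varepsilon)na}.\]
Combine this with (\ref{Mup}) and Stirling's formula, and apply $e^y\ge ey$ with $y=(1-3\varepsilon)n(a+q^n)$:
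\[\frac{\EE R^n}{\EE M^n}\ge(1-o(1))\sqrt{2\pi n}\;\frac{e^{(1-3\varepsilon)na}}{a+q^n}\ge(1-o(1))(1-3\varepsilon)\,e^{1-nq^n}\sqrt{2\pi}\,n^{3/2}.\]
Take the infimum over $X$, let $n\to\infty$, and then let $\varepsilon\downarrow0$.
\end{proof}

The characterization of Brownian input by the factor $4$ is stable.

\begin{proposition}
Let $X_1,X_2,\ldots$ satisfy {\rm [A1--A2]}, and suppose that $\EE R_k/\EE M_k\to4$. Then there are $t_k>0$ such that $X_k(t_k\,\cdot)/\EE M_k$ converges in law to the Brownian motion with exponent $z^2-z$.
\end{proposition}

\begin{proof}
We suppress the index $k$. Scale space so that $\EE M=1$, and time so that $\phi(\theta)=\theta$. With $b=f''(0)$, Lemma \ref{l:haz} gives
\[\frac1{\EE R}\le\frac1c=\theta(1-f(\theta))\le\theta(1-\theta)-\tfrac12b\theta^3.\]
Hence $\theta\to\frac12$ and $b\to0$. For real $\xi$ it follows that $|f(\ii\xi)-\ii\xi|\le b\xi^2/2\to0$. By (\ref{crit}),
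\[1\ge\phi'(\theta)=\frac{\theta f'(\theta)}{1-f(\theta)}\ge\frac\theta{1-\theta}\to1.\]
Therefore
\[\int_0^\infty\big(1-e^{-\theta x}(1+\theta x)\big)\,\Pi_-(\dd x)=\phi(\theta)-\theta\phi'(\theta)\to0,\]
and so $\int(1\wedge x^2)\,\Pi_-(\dd x)\to0$. Now
\[\phi(\ii\xi)-\ii\xi=\int_0^\infty\Big(1-e^{-\ii\xi x}-\ii\xi\,\frac{1-e^{-\theta x}}\theta\Big)\Pi_-(\dd x).\]
For fixed $\xi$ the integrand is $O(1\wedge x^2)$, uniformly in $k$, so $\phi(\ii\xi)\to\ii\xi$. By (\ref{WH}), $\psi(\ii\xi)\to-\xi^2-\ii\xi$. For L\'evy processes this implies convergence in the Skorokhod topology.
\end{proof}

\section{Examples}\label{ex}

The first two examples complete the proof of Theorem \ref{t:mom}. The third shows that $\EE R$ has no general upper bound in terms of $\pi$. The fourth shows that the best constants for $L$ are trivial.

\begin{example}\label{e:mm1}
M/M/1 {\it queue.} Let the service rate be $1$ and the arrival rate $s^2$, where $0<s<1$. Then $\PP(M>x)=s^2e^{-(1-s^2)x}$ and $\theta=1-s$. As computed in \cite{MPR}, $R$ is exponential with rate $1-s$ with probability $1-s$, and Erlang$(2,1-s)$ otherwise. Hence
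\[\frac{\EE R^n}{\EE M^n}=\frac{(1+ns)(1+s)^n}{s^2}.\]
At $s=1$ the right side equals $2^n(n+1)$, and its logarithmic derivative is $\frac n{n+1}+\frac n2-2$. This is positive for $n\ge3$. Taking $s$ slightly below $1$ proves Theorem \ref{t:mom}(ii).\hfill$\diamondsuit$
\end{example}

\begin{example}\label{e:light}
M/G/1 {\it queue in light traffic.} Let $n\ge2$, let the job size $B$ be uniform on $[n,n+1]$, and let the arrival rate be $\lambda:=1/\EE[Be^B]$. Then $\psi(z)=\lambda(\EE e^{zB}-1)-z$, and [A1--A2] hold with $\theta=1$ and $\gamma\ge1-1/n$. Consequently
\[c=\frac{1-\lambda\EE B}\gamma\le\Big(1-\frac1n\Big)^{-1}.\]
There are no negative jumps, so (\ref{delay}) is an equality. It gives $1/c\le h\le1$, and then
\[\PP(R>x)=c\,h(x)\,\PP(Z>x)\le c\,e^{-x/c}\quad\text{a.e.}\]
Thus $\EE R^n\le c^{n+1}n!\le(e+o(1))\,n!$.

By the Pollaczek--Khintchine formula, $M$ is a geometric sum of variables with density $\PP(B>x)/\EE B$, and the sum is nonempty with probability $\lambda\EE B$. Keeping only the first term,
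\[\EE M^n\ge\frac{\EE B^{n+1}}{(n+1)\,\EE[Be^B]}\ge\frac1{n+1}\min_{n\le x\le n+1}x^ne^{-x}=\frac{(n+1)^{n-1}}{e^{n+1}}\sim\frac1n\Big(\frac ne\Big)^n.\]
Stirling's formula now gives $K_n\le(1+o(1))\,e\sqrt{2\pi}\,n^{3/2}$. This finishes the proof of Theorem \ref{t:mom}(iii).\hfill$\diamondsuit$
\end{example}

\begin{example}\label{e:same}
{\it Inputs with a common stationary law.} Let $\pi$ be the stationary law of a spectrally positive input satisfying [A1--A2]. We claim that, over the inputs that satisfy [A1--A2] and have this stationary law, the set of values of $\EE R$ is exactly $[c_\pi,\infty)$.

The given input has the exponent $\psi_0(z)=-dz(1-f(z))$ with $d>0$, and its measure $\Pi_+$ has a nonincreasing density. We use the following theorem of Vigon \cite{Vi}, which is also the source of examples in \cite{MPR}. Any two subordinators with nonincreasing L\'evy densities, at most one of them killed, are the ascending and descending ladder height processes of some L\'evy process. So for every $a>0$ there is an input with the same $f$, and hence the same $\pi$, for which
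\[\phi(z)=\frac{dz}{1+az},\qquad\psi_a(z)=\frac{\psi_0(z)}{1+az}.\]

Condition [A1] holds because $\psi_a'$ is negative at $0$ and positive at the minimizer of $\psi_0$. For [A2], take $\xi>0$. The density of $\Pi_+$ is nonincreasing, so $\Im f(\ii\xi)\ge0$. Thus $1-f(\ii\xi)$ has positive real part and nonpositive imaginary part, while both parts of $\phi(\ii\xi)$ are positive. It follows that $\Re\psi_a(\ii\xi)<0$.

Here $A(\dd y)=(d/a)e^{-y/a}\dd y$. The right side of (\ref{lcf}) is then continuous in $x$, and it is a multiple of $e^{x/a}$ for $x\le0$. Letting $x\downarrow0$ in (\ref{lcf}) shows that the multiple is $\gamma$. Integrating (\ref{lcf}) over $\mathbb R$ gives $\gamma(\EE R+a)=d$. Since $\gamma=\max_{z>0}(-\psi_a(z))$, we arrive at
\[\EE R=\min_{z>0}\left\{\frac{m(z)}z+a\,(m(z)-1)\right\}.\]
This is a concave function of $a$, hence continuous on $(0,\infty)$. It lies between $c_\pi$ and $c_\pi+a\,m(\theta_\pi)$, so it tends to $c_\pi$ as $a\downarrow0$. It is also at least $2\sqrt{a\,\EE M}$, so it is unbounded. Together with Theorem \ref{t:order}, this proves the claim.\hfill$\diamondsuit$
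\end{example}

\begin{example}
{\it The workload at time $0$.} The probability of $\{T>t\}$ increases with $Q(0)$, so $M\st L$ whenever $L$ exists. We show that no constant factor can be gained here.

In Example \ref{e:same} take $\psi_0(z)=z^2-z$, so that $M$ is exponential with rate $1$. The input with exponent $\psi_a$ is spectrally negative. Its parameter $\theta\in(0,\frac12)$ solves $a\theta^2+2\theta=1$, and
\[\gamma=\theta^2,\qquad\psi_a(z)+\gamma=\frac{(z-\theta)^2}{1+az}.\]
The right inverse of $\psi_a$ is
\[\Phi(q)=\tfrac12\Big(1+aq+\sqrt{(1+aq)^2+4q}\,\Big).\]
Both branch points are real, and the larger one is $-\gamma$. So $\Phi$ is analytic on $\mathbb C\setminus(-\infty,-\gamma]$, and condition [SN2] of \cite{MPR} holds. By the spectrally negative theorem of that paper, $L$ exists and
\[\EE e^{-\alpha L}=\frac\gamma{\gamma+\psi_a(\alpha+\Phi(0))}=\frac{1-2\theta}{1-\theta+\alpha}+\frac{\theta(1-\theta)}{(1-\theta+\alpha)^2}.\]
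Hence
\[\frac{\EE L^n}{\EE M^n}=\frac{1+(n-1)\theta}{(1-\theta)^{n+1}},\qquad\frac{\EE R}{\EE M}=\frac2\theta.\]
As $a\to\infty$ we have $\theta\to0$. Every moment ratio of $L$ then tends to $1$, while $\EE R/\EE M$ tends to infinity.\hfill$\diamondsuit$
\end{example}

\end{document}
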